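# ON THE INTERSECTION OF ORDERED SUBMODULAR POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The submodular intersection theorem was extended by Faigle and Kern to the antichains of a rooted forest. We determine all finite orders for which it holds. Without bounds on the variables, every pair of weakly increasing submodular functions defines a totally dual integral system if and only if the order contains none of eight suborders with five or six elements. Bounds on a prescribed set of variables are allowed exactly when two further configurations are absent. The answer is the same for the larger class of b-submodular functions. With bounds on all variables, the theorem holds if and only if every block of the incomparability graph is complete or bipartite; in this form it fails for some rooted forests. An application to the core of partition games is given.

*Mathematics Subject Classification.* 90C27, 06A07, 91A12.

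*Key words and phrases.* Antichain, core, forbidden suborder, polymatroid intersection, submodular, total dual integrality.

## 1. Introduction

Two basic facts about polymatroids are that the greedy algorithm optimizes over one of them and that the intersection of two of them is described by a totally dual integral system (Edmonds [1970], Edmonds and Giles [1977]). Faigle and Kern [1996, 2000] studied both facts for linear programs whose constraints are indexed by the antichains of an order. They established a greedy algorithm for *weakly increasing* submodular functions on arbitrary orders. Their intersection theorem, however, requires the order to be a rooted forest. For which orders is it true?

The scope of the greedy algorithm has since been settled. Krüger [2000] showed that it is correct precisely for the *b-submodular* functions (see also Ando [2002]), and Kashiwabara and Okamoto [2003] and Fujishige [2004] carried the theory over to convex geometries. Fujishige [2000] identified the polyhedra of Faigle and Kern as submodular flow polyhedra. Closest to our question is the work of Ando [2003]. He showed that the Möbius function of a rooted forest transforms ordinary submodular polyhedra into those of Faigle and Kern, and he derived a max-min theorem for intersections. We know of no earlier characterization of the orders that admit an intersection theorem.

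Our main result, Theorem 5.1, is such a characterization. It treats an arbitrary finite order together with an arbitrary set $R$ of elements whose variables may be bounded. The intersection theorem holds for all pairs of b-submodular functions if and only if the order contains none of eight small orders and no element of $R$ occupies a specified position in one of two others. When this condition fails, even primal integrality fails for a pair of integer-valued increasing submodular functions.

For $R=\emptyset$ the admissible orders properly include the rooted forests. The set $R$ cannot be ignored, though. Theorem 3.2 of Faigle and Kern is stated with bounds on all variables, and in that form it has a counterexample with four elements. (We quote their paper in the version of 30 September 1997 and have not compared the journal text.) Our theorem tells exactly which bounds a rooted forest permits.

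Section 2 reduces total dual integrality to a unimodularity property of two chains of antichains. In Section 3 we exhibit the obstructions. Section 4 shows that an order without them is assembled from pieces that we call tailed forests. The characterization follows in Section 5, and Section 6 applies it to cooperative games.

## 2. Submodular Programs and Unimodularity

Let $P=(E,\le)$ be a finite order. Subsets of $E$ always carry the induced order, and $P$ *contains* $Q$ if some subset is isomorphic to $Q$. We write $a\parallel b$ if $a$ and $b$ are incomparable. For $S\subseteq E$, let $id(S)$ be the ideal generated by $S$, let $S^+$ be the set of maximal elements of $S$, and let $\chi_S$ be the incidence vector of $S$. A *filter* is the complement of an ideal. The order is a *rooted forest* if every element has at most one upper neighbor or, equivalently, if no element lies below two incomparable elements.

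The set $\mathcal A$ of antichains is ordered by $A\preceq B$ if $id(A)\subseteq id(B)$. A *chain of antichains* is a subset of $\mathcal A$ that is linearly ordered by $\preceq$. Put

$$A\vee B=(id(A)\cup id(B))^+,\qquad A\wedge B=(id(A)\cap id(B))^+,$$
$$A\sqcap B=(A\wedge B)\cap(A\cup B).$$

An element of $A\cap B$ belongs to both $A\vee B$ and $A\sqcap B$. An element of $A\setminus B$ belongs to exactly one of them, namely to $A\sqcap B$ if it lies in $id(B)$ and to $A\vee B$ otherwise. Hence

$$\chi_A+\chi_B=\chi_{A\vee B}+\chi_{A\sqcap B}. \tag{1}$$

All functions on $\mathcal A$ are assumed to vanish at $\emptyset$. A function $f:\mathcal A\to\mathbb R$ is

- *submodular* if $f(A\vee B)+f(A\wedge B)\le f(A)+f(B)$ for all $A,B$;
- *increasing* if $A\preceq B$ implies $f(A)\le f(B)$;
- *weakly increasing* if $f(A)\le f(A\cup e)$ whenever $A\cup e\in\mathcal A$ and $e$ has at least two upper neighbors.

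Following Krüger [2000], but admitting infinite values, we call $f:\mathcal A\to\mathbb R\cup\{\infty\}$ *b-submodular* if

$$f(A\vee B)+f(A\sqcap B)\le f(A)+f(B)\qquad\text{for all }A,B\in\mathcal A.$$

We include the short proof of the following known fact.

**Lemma 2.1.** *Every weakly increasing submodular function is b-submodular.*

*Proof:* Let $e\in(A\wedge B)\setminus(A\sqcap B)$. Since $e\notin A\cup B$, it has an upper neighbor in $id(A)$ and an upper neighbor in $id(B)$. These are distinct, because $e$ is maximal in $id(A)\cap id(B)$. Adding such elements one at a time gives $f(A\sqcap B)\le f(A\wedge B)$. $\diamondsuit$

Fix $R\subseteq E$. Given functions $f,g$ on $\mathcal A$ and bounds $l_e\in\mathbb R\cup\{-\infty\}$, $u_e\in\mathbb R\cup\{\infty\}$ for $e\in R$, we study the program

$$\begin{array}{lll}\max & c^Tx\\ \text{s.t.} & x(A)\le f(A),\quad x(A)\le g(A) & \text{for all }A\in\mathcal A\\ & l_e\le x_e\le u_e & \text{for all }e\in R,\end{array} \tag{2}$$

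where $x(A)=\sum_{e\in A}x_e$. Its dual is

$$\begin{array}{ll}\min & f^Ty+g^Tz+u^Ts-l^Tt\\ \text{s.t.} & \displaystyle\sum_{A}(y_A+z_A)\chi_A+\sum_{e\in R}(s_e-t_e)\chi_e=c\\ & y,z,s,t\ge0.\end{array} \tag{3}$$

Constraints with $A=\emptyset$ or with an infinite right-hand side are omitted, as are their dual variables. The system in (2) is *totally dual integral* if (3) has an integral optimal solution for every integral $c$ for which it has an optimal solution. By the theorem of Edmonds and Giles [1977], a totally dual integral system with integral right-hand side defines an *integral* polyhedron, that is, one in which every nonempty face contains an integral point.

We say that $(P,R)$ has the *intersection property* if the system in (2) is totally dual integral for all b-submodular $f,g$ and all $l,u$.

For $X\subseteq\mathbb Z^E$, let $lin(X)$ be the linear span of $X$ and $\mathbb ZX$ the set of its integral combinations. A finite set $S\subseteq\mathbb Z^E$ is *unimodular* if

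$$lin(X)\cap\mathbb Z^E=\mathbb ZX\qquad\text{for all }X\subseteq S.$$

This property passes to subsets and is preserved by automorphisms of $\mathbb Z^E$. By Cramer's rule, the columns of a totally unimodular matrix have it. For chains of antichains $\mathcal C_1,\mathcal C_2$, put

$$V(\mathcal C_1,\mathcal C_2,R)=\{\chi_A\mid A\in\mathcal C_1\cup\mathcal C_2,\ A\neq\emptyset\}\cup\{\chi_e\mid e\in R\}.$$

The next lemma is the usual uncrossing argument of Edmonds and Giles.

**Lemma 2.2.** *If $V(\mathcal C_1,\mathcal C_2,R)$ is unimodular for all chains of antichains $\mathcal C_1,\mathcal C_2$, then $(P,R)$ has the intersection property.*

*Proof:* Let $c$ be integral and let $(y,z,s,t)$ be optimal for (3). The vectors $y'\ge0$ with $\sum y'_A\chi_A=\sum y_A\chi_A$ and $f^Ty'\le f^Ty$ form a nonempty compact set. Replace $y$ by a member of this set that maximizes

$$\sum_A y'_A\,(2^{|id(A)|}-1).$$

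Suppose that its support contains antichains $A,B$ that are incomparable under $\preceq$. Decrease $y_A,y_B$ by a small $\varepsilon>0$, and increase $y_{A\vee B}$ and, if $A\sqcap B\ne\emptyset$, also $y_{A\sqcap B}$ by $\varepsilon$. By (1) and b-submodularity, the new vector lies in the same set. The displayed sum increases, since $id(A\vee B)$ is larger than both $id(A)$ and $id(B)$. This contradiction shows that the support of $y$ is a chain $\mathcal C_1$. In the same way we make the support of $z$ a chain $\mathcal C_2$.

Restrict (3) to these variables and to $s,t$. The optimum is unchanged, and it is attained by a solution whose support corresponds to linearly independent columns. Up to sign, these columns belong to $V(\mathcal C_1,\mathcal C_2,R)$. So the unique representation of $c$ by them is integral. $\diamondsuit$

We shall paste unimodular sets together by means of a lattice version of the generalized parallel connection of regular matroids (cf. Brylawski [1975]). For $K\subseteq E$ we regard $\mathbb R^K$ as a subspace of $\mathbb R^E$.

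**Lemma 2.3.** *Let $S_i\subseteq\mathbb Z^{E_i}$ be unimodular for $i=1,2$, and let $K=E_1\cap E_2$. Let $T\subseteq S_1\cap S_2$ contain $\chi_e$ for all $e\in K$. Assume that for every $X\subseteq S_1$ the space $lin(X)\cap\mathbb R^K$ is spanned by a subset of $T$. Then $S_1\cup S_2$ is unimodular.*

The assumption on $lin(X)\cap\mathbb R^K$ holds automatically if $|K|\le1$.

*Proof:* Let $X_i\subseteq S_i$, and let $a=a_1+a_2$ be integral with $a_i\in lin(X_i)$. Then $a_1$ is integral outside $K$. Setting its coordinates in $K$ to zero gives an integral vector in the span of $X_1\cup\{\chi_e\mid e\in K\}\subseteq S_1$. Hence some $b\in\mathbb ZX_1$ agrees with $a_1$ outside $K$.

Write $lin(X_1)\cap\mathbb R^K=lin(T')$ with $T'\subseteq T$. This space contains $a_1-b$. So the integral vector $a-b$ lies in $lin(T'\cup X_2)$, and therefore in $\mathbb Z(T'\cup X_2)$. Since $S_1$ is unimodular, $T'\subseteq\mathbb ZX_1$. Thus $a\in\mathbb Z(X_1\cup X_2)$. $\diamondsuit$

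## 3. Obstructions to Integrality

We first show that bounds can destroy integrality on a rooted forest. Small sets are written without braces and commas, and $[\,\cdot\,]\in\{0,1\}$ denotes the truth value of a statement.

**Example.** Let $E=\{1,2,3,4\}$, with $1<4$ as the only relation. For an antichain $A$ with $I=id(A)$, put

$$f(A)=[I\cap\{1,2\}\ne\emptyset]+[3\in I,\ 4\notin I],\qquad g(A)=[I\cap\{1,3\}\ne\emptyset]+[2\in I].$$

Each term is a submodular function of $I$. Since $f(12)=f(234)=g(13)=1$, every feasible $x\ge0$ satisfies $x_1+x_2+x_3\le3/2$. Both functions are at least $1$ on nonempty antichains, and $f(123)=g(123)=2$. So $(\frac12,\frac12,\frac12,0)$ is feasible, and the maximum of $x_1+x_2+x_3$ under the bounds $0\le x\le1$ equals $3/2$.

Thus Theorem 3.2 of Faigle and Kern needs a restriction on the bounds. The row additions in the proof of their Lemma 3.1 preserve unimodularity in the above sense, but they need not preserve total unimodularity. Their argument remains valid when there are no bounds. $\diamondsuit$

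The following table defines eight orders $Q_1,\dots,Q_8$ and two orders $M_1,M_2$. Each has ground set $\{1,\dots,n\}$ and is generated by the listed relations. In $M_1$ and $M_2$ the element $n$ is *marked*.

| | $n$ | relations | $\mathcal C_1$ | $\mathcal C_2$ | $H$ |
|---|---|---|---|---|---|
| $Q_1$ | 5 | $1<2,3$ | 14, 24, 234 | 15, 345 | 1245 |
| $Q_2$ | 5 | $1<3,4$; $\ 2<4$ | 12, 23, 34 | 15, 45 | 12345 |
| $Q_3$ | 5 | $1<2>3<4>5$ | 13, 14, 24 | 35, 25 | 12345 |
| $Q_4$ | 5 | $1>2<3>4<5$ | 24, 14, 13 | 25, 35 | 12345 |
| $Q_5$ | 5 | $1<4$; $\ 1,2,3<5$ | 12, 234 | 13, 5, 45 | 123 |
| $Q_6$ | 6 | $1<4<6$; $\ 2,3<5,6$ | 12, 234, 6, 56 | 13, 45 | 123 |
| $Q_7$ | 6 | $1<2,3$; $\ 4<5<6$ | 14, 24, 235 | 5, 16, 36 | 12346 |
| $Q_8$ | 6 | $1,2<3,4$; $\ 5<6$ | 15, 126, 36 | 25, 45, 345 | 1245 |
| $M_1$ | 4 | $1<4$ | 12, 234 | 13 | 123 |
| $M_2$ | 5 | $1<4$; $\ 2,3<5$ | 12, 234 | 13, 45 | 123 |

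The order $Q_1$ with its two chains is the example by which Faigle and Kern showed that their method does not extend to all orders. In each row, $\mathcal C_1$ and $\mathcal C_2$ are chains of antichains, listed in increasing order, and the following can be read off.

(a) Every unmarked element lies in an even number of the listed antichains. A marked element lies in exactly one of them and is not in $H$.

(b) Every listed antichain meets $H$ in zero or two elements, and the number of those that meet $H$ is odd.

To turn these data into linear programs, we need increasing submodular functions that are tight on a prescribed chain.

**Lemma 3.1.** *Let $\mathcal C$ be a chain of antichains of $P$, and let $H\subseteq E$ meet every member of $\mathcal C$ in an even number of elements. There is a $\kappa>0$ such that the following holds. If $w\in\mathbb Z^E$ satisfies*

$$w_e\ge\kappa+\sum_{a<e}w_a\qquad\text{for all }e\in E, \tag{4}$$

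*then some increasing submodular $f:\mathcal A\to\mathbb Z$ satisfies*

$$f(A)\ge w(A)+\tfrac12|A\cap H|\qquad\text{for all }A\in\mathcal A,$$

*with equality for all $A\in\mathcal C$.*

*Proof:* Choose a linear extension $e_1\dots e_n$ of $P$ such that every $id(A)$ with $A\in\mathcal C$ is one of the initial segments $E_j=\{e_1,\dots,e_j\}$, $0\le j\le n$. Define $m\in\mathbb Z^E$ by $m(E_j)=\lceil\frac12|E_j^+\cap H|\rceil$. For $I\subseteq E$ put

$$\varphi(I)=m(I)+\Big(n+\sum_e|m_e|\Big)\cdot\big|\{(i,j)\mid i<j,\ e_i\notin I,\ e_j\in I\}\big|.$$

The last factor is a directed cut function, and it vanishes exactly on the initial segments. So $\varphi$ is an integer-valued submodular set function. It satisfies $\varphi(id(A))\ge\frac12|A\cap H|$ for all $A\in\mathcal A$, with equality on $\mathcal C$. Choose $\kappa>0$ with $\kappa\ge\varphi(I)-\varphi(I\cup e)$ for all $I$ and $e$.

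Let $w$ satisfy (4), so that in particular $w>0$. For a nonmaximal element $a$, let $p(a)$ be the first element of the linear extension that lies strictly above $a$ in $P$. Put

$$\tilde w_e=w_e-\sum_{a:\,p(a)=e}w_a\ \ge\ \kappa.$$

For an ideal $I$, the number $\tilde w(I)$ is the sum of $w_a$ over those $a\in I$ for which $p(a)$ is undefined or lies outside $I$. These elements include all of $I^+$, and there are no others if $I$ is an initial segment. Hence $\tilde w(id(A))\ge w(A)$, with equality on $\mathcal C$. The set function $\tilde w+\varphi$ is submodular and monotone, so $f(A)=\tilde w(id(A))+\varphi(id(A))$ has all the required properties. $\diamondsuit$

**Proposition 3.1.** *Suppose that $P$ contains one of $Q_1,\dots,Q_8$, or a copy of $M_1$ or $M_2$ whose marked element lies in $R$. Then there are increasing submodular $f,g:\mathcal A\to\mathbb Z$, integral or infinite bounds on $R$, and an integral $c\ge0$ for which the optimum of (2) is finite and not an integer.*

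*Proof:* Regard $\mathcal C_1,\mathcal C_2,H$ from the table as data in $P$. The $\mathcal C_i$ remain chains of antichains. Apply Lemma 3.1 to both chains with a common vector $w$, which can be constructed recursively from (4). Call the resulting functions $f$ and $g$. If there is a marked element $e$, impose the bound $x_e\le w_e$, and impose no other bounds.

The vector $x^*=w+\frac12\chi_H$ is feasible. It satisfies with equality the $f$-constraints of $\mathcal C_1$, the $g$-constraints of $\mathcal C_2$ and the bound, if there is one. Let $c$ be half the sum of the coefficient vectors of these constraints. Then $x^*$ is optimal for $c$. By (a), $c$ is integral, and by (a) and (b), $c(H)$ is odd. So $c^Tx^*=c^Tw+\frac12c(H)$ is not an integer. $\diamondsuit$

## 4. Tailed Forests

The *width* of an order is the largest size of an antichain. We call $P$ a *tailed forest* if it is equipped with a partition $E=L\cup F$ and a subset $Z\subseteq F$ such that

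(T1) $F$ is a filter of $P$ and a rooted forest;

(T2) $Z$ is an ideal of $F$ and a chain with at most two elements, and every element of $L$ lies below every element of $F\setminus Z$;

(T3) $L\cup Z$ has width at most two.

The elements of $F$ that are not minimal in $F$ are the *inner* elements. Any of the three sets may be empty. Thus rooted forests ($L=\emptyset$) and orders of width at most two ($F=\emptyset$) are tailed forests.

**Lemma 4.1.** *Let $P$ be a tailed forest and let $R$ contain no inner element. Then $V(\mathcal C_1,\mathcal C_2,R)$ is unimodular for all chains of antichains $\mathcal C_1,\mathcal C_2$.*

*Proof:* By (T2), every antichain lies in $F$ or in $L\cup Z$. Let $\mathcal C_i'$ consist of the members of $\mathcal C_i$ that lie in $F$, and let $R'$ be the set of minimal elements of $F$.

On $F$ we use the transformation of Faigle and Kern and of Ando [2003]. The linear map $\Phi$ with $\Phi(\chi_e)=\chi_{id(e)\cap F}$ is unitriangular, hence an automorphism of $\mathbb Z^F$. Incomparable elements of a rooted forest generate disjoint ideals, so $\Phi(\chi_A)=\chi_{id(A)\cap F}$ for every antichain $A\subseteq F$. Thus $\Phi$ maps $V(\mathcal C_1',\mathcal C_2',R')$ to the incidence vectors of two chains of sets together with some unit vectors. If one chain is listed increasingly and then the other decreasingly, their incidence matrix has consecutive ones in every row. It is therefore totally unimodular, and it remains so when any unit vectors are appended (see Schrijver [1986, Chapter 19]).

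By Dilworth's theorem [1950], $L\cup Z$ can be partitioned into two chains. Negate the coordinates belonging to one of them. The incidence vectors of the nonempty antichains of $L\cup Z$ then take the form $\pm\chi_e$ or $\chi_e-\chi_{e'}$, and vectors of this form are the columns of a totally unimodular matrix.

Denote the elements of $Z$, as far as they exist, by $z_1<z_2$.

*Case 1: $|Z|\le1$, or no member of $\mathcal C_1\cup\mathcal C_2$ both meets $L$ and contains $z_2$.* Let $K=Z\cap R'$, so that $|K|\le1$. Let $S_1$ consist of the incidence vectors of all nonempty antichains of $L\cup K$, and let $S_2=V(\mathcal C_1',\mathcal C_2',R')$. Both sets are unimodular and contain $\chi_e$ for $e\in K$. By Lemma 2.3 their union is unimodular, and it contains $V(\mathcal C_1,\mathcal C_2,R)$.

*Case 2: some member of $\mathcal C_1$, say, has the form $A=\{a,z_2\}$ with $a\in L$.* By (T3), this is the only remaining case. Put

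$$T=\{\chi_{z_1},\ \chi_{z_2},\ \chi_{z_2}-\chi_{z_1}\}.$$

Let $B\in\mathcal C_1'$. If $A\preceq B$, then $\{z_2\}\preceq B$. If $B\preceq A$, then $B\subseteq Z$, because no element of the filter $F$ lies below $a$. So $\mathcal C_1'$ remains a chain when $\{z_1\}$ and $\{z_2\}$ are added. Moreover, $\Phi(\chi_{z_2}-\chi_{z_1})$ is a unit vector. Hence $S_2=V(\mathcal C_1',\mathcal C_2',R')\cup T$ is unimodular.

Let $S_1$ consist of $T$ and the incidence vectors of all nonempty antichains of $L\cup Z$. We have $a\parallel z_1$, since $a<z_1$ would give $a<z_2$ and since $F$ is a filter. So the Dilworth chain containing $a$ avoids $Z$. Negating its coordinates fixes $\mathbb R^Z$ pointwise and gives every member of $S_1$ the form $\pm\chi_e$ or $\chi_e-\chi_{e'}$. Thus $S_1$ is unimodular.

In these coordinates, view the difference vectors in a set $X\subseteq S_1$ as the edges of a graph on $L\cup Z$. A vector lies in $lin(X)$ if and only if its coordinates sum to zero on each component that contains no $e$ with $\chi_e$ or $-\chi_e$ in $X$. Consequently $lin(X)\cap\mathbb R^Z$ is defined by some of the equations

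$$x_{z_1}=0,\qquad x_{z_2}=0,\qquad x_{z_1}+x_{z_2}=0.$$

It is therefore spanned by a subset of $T$. By Lemma 2.3, the set $S_1\cup S_2\supseteq V(\mathcal C_1,\mathcal C_2,R)$ is unimodular. $\diamondsuit$

The *incomparability graph* $G(P)$ has vertex set $E$ and joins $a$ and $b$ if $a\parallel b$. The next result shows that the obstructions of Section 3 leave room only for tailed forests.

**Proposition 4.1.** *Suppose that $G(P)$ is connected and has no cut vertex, and that $P$ contains none of $Q_1,\dots,Q_8$. Then $P$ is a tailed forest in which every inner element is the marked element of a copy of $M_1$ or $M_2$.*

*Proof:* If $P$ has width at most two, take $F=\emptyset$. Otherwise let $A$ be an arbitrary antichain with three elements. We specify a copy of an order from the table by listing the elements that play the roles of $1,2,\dots,n$.

Choose $F_0\supseteq A$ inclusionwise maximal such that its comparability graph has at least three components $S_1,\dots,S_k$. Since $Q_1$ is excluded, each $S_i$ is a connected rooted forest and so has a greatest element $r_i$.

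Say that $t\notin F_0$ *misses* $S_i$ if $t$ is incomparable with all elements of $S_i$. By maximality, $t$ misses at most one component, so it is comparable with elements of at least two. It cannot lie above an element of one component and below an element of another. Hence the elements of $F_0$ comparable with $t$ are either all below $t$ or all above $t$. Let $U$ be the set of elements $t$ of the first kind and $L$ the set of those of the second kind. In what follows, $i,j,h$ denote distinct indices.

*Step 1: every $t\in U$ lies above all elements of each component that it does not miss.* Otherwise there is an $a\in S_i$ with $a<t$ and $t\parallel r_i$. Choose $b<t$ in another component $S_j$. If $b'<t$ for some $b'$ in a third component $S_h$, then $(a,b,b',r_i,t)$ is a copy of $Q_5$. If not, $(a,b,r_i,t,r_h)$ is a copy of $Q_2$.

*Step 2: at most one component is missed by elements of $U$.* Suppose that $t\in U$ misses $S_i$ and $t'\in U$ misses $S_j$. By Step 1, $r_j,r_h<t$ and $r_i,r_h<t'$. This forces $t\parallel t'$, and $(r_j,t,r_h,t',r_i)$ is a copy of $Q_3$.

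Number the components so that every element of $U$ lies above all of $F_0\setminus S_1$. For $t\in L$, let $Z(t)$ be the set of elements of $F_0$ incomparable with $t$. Its complement in $F_0$ consists of the elements above $t$, so $Z(t)$ is an ideal of $F_0$.

*Step 3: $Z(t)$ is a chain with at most two elements.* Suppose first that $Z(t)$ contains $a\in S_i$ and $b\in S_j$. Since $t$ misses at most one component, we may assume $t<r_i$. If also $t<r_j$, then $(a,r_i,t,r_j,b)$ is a copy of $Q_3$. Otherwise $t$ misses $S_j$, so $t<r_h$, and $(t,a,r_h,r_i,b)$ is a copy of $Q_2$.

Thus $Z(t)$ lies in a single component $S_i$. Then $t<r_j,r_h$, and these three elements are incomparable with all of $Z(t)$. Two incomparable elements of $Z(t)$ would complete them to a copy of $Q_1$, and a chain of three elements would complete them to a copy of $Q_7$.

*Step 4: the sets $Z(t)$ are nested.* Suppose that $a\in Z(t)\setminus Z(t')$ and $b\in Z(t')\setminus Z(t)$. Since both sets are ideals of $F_0$, we have $a\parallel b$. Also $t'<a$ and $t<b$, which forces $t\parallel t'$. Let $S_h$ contain neither $a$ nor $b$. By Step 3, $t,t'<r_h$. Hence $(a,t',r_h,t,b)$ is a copy of $Q_4$.

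Let $Z$ be the union of the sets $Z(t)$. It is an ideal of $F_0$ and a chain with at most two elements, and all of $L$ lies below all of $F_0\setminus Z$. At least one of $r_2,r_3$ is not in $Z$, so all of $L$ lies below all of $U$. It follows that $F=F_0\cup U$ is a filter and that (T2) holds.

*Step 5: $F$ is a rooted forest.* We may assume $U\ne\emptyset$. In $G(P)$, every edge leaving $U$ ends in $S_1$. As $G(P)$ is connected and has no cut vertex, $|S_1|\ge2$. Choose $a\in S_1$ with $a<r_1$.

Let $D$ be the set of elements of $U$ that miss $S_1$. By Step 1, the elements of $U\setminus D$ lie above all of $E\setminus U$. If $U\setminus D$ were nonempty, connectivity would give $t\in U\setminus D$ and $d\in D$ with $t\parallel d$. Then $(a,r_2,r_3,r_1,d,t)$ would be a copy of $Q_6$. Hence $U=D$.

Two incomparable elements $d,d'\in U$ would give the copy $(r_2,r_3,d,d',a,r_1)$ of $Q_8$. So $F$ arises from $F_0$ by placing the chain $U$ on top of $F_0\setminus S_1$, and it is a rooted forest. This proves (T1).

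*Step 6: the inner elements.* If $e\in S_i$ is inner, choose $b\in S_i$ with $b<e$. Then $(b,r_j,r_h,e)$ is a copy of $M_1$. If $e\in U$, then $(a,r_2,r_3,r_1,e)$ is a copy of $M_2$, with $a$ as in Step 5.

*Step 7: $L\cup Z$ has width at most two.* Since $A$ was arbitrary, Steps 1–5 show that *every* antichain with three elements lies in a filter that is a rooted forest. So no member of such an antichain lies below two incomparable elements of $P$. By Step 3, every element of $L$ does lie below two incomparable elements. Thus every antichain with three elements avoids $L$. Since $Z$ is a chain, (T3) follows. $\diamondsuit$

**Remark.** The incomparability graph of $Q_2$ is the gem, and that of $Q_3$ and $Q_4$ is the house. These graphs are familiar as obstructions for parity graphs, whose decomposition (Burlet and Uhry [1984]) suggested the choice of $F_0$. $\diamondsuit$

## 5. The Intersection Theorem

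A *block* of $P$ is the vertex set of a maximal connected subgraph of $G(P)$ that has no cut vertex of its own. We regard it as a suborder of $P$.

**Theorem 5.1.** *For a finite order $P=(E,\le)$ and a set $R\subseteq E$, the following statements are equivalent.*

(i) *The system in (2) is totally dual integral for all b-submodular $f,g$ and all bounds on $R$. That is, $(P,R)$ has the intersection property.*

(ii) *The system in (2) defines an integral polyhedron for all increasing submodular $f,g:\mathcal A\to\mathbb Z$ and all integral or infinite bounds on $R$.*

(iii) *$P$ contains none of $Q_1,\dots,Q_8$, and no copy of $M_1$ or $M_2$ has its marked element in $R$.*

(iv) *Every block of $P$ is a tailed forest in which no inner element belongs to $R$ or is a cut vertex of $G(P)$.*

*Proof:* Statement (i) implies (ii) by Lemma 2.1 and the theorem of Edmonds and Giles. Statement (ii) implies (iii) by Proposition 3.1.

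Assume (iii). Represent each block $K$ as a tailed forest according to Proposition 4.1. An inner element $e$ of $K$ is the marked element of a copy $M\subseteq K$ of $M_1$ or $M_2$. Hence $e\notin R$.

Suppose that $e$ is a cut vertex of $G(P)$. Then $e\parallel t$ for some $t\notin K$. By the maximality of $K$, the element $t$ is comparable with all of $K\setminus e$. An element comparable with two incomparable elements lies above both or below both. Since $M\setminus e$ induces a connected subgraph of $G(P)$, the element $t$ lies above all of $M\setminus e$ or below all of it. The latter is impossible, because some element of $M$ lies below $e$. So $M\cup t$ is a copy of $Q_5$ if $M$ is a copy of $M_1$, and a copy of $Q_6$ if $M$ is a copy of $M_2$. This contradiction proves (iv).

Assume (iv), and let $\mathcal C_1,\mathcal C_2$ be chains of antichains. Let $R^*$ consist of $R$ and all cut vertices of $G(P)$. For a block $K$, let $S_K$ be the set of vectors in $V(\mathcal C_1,\mathcal C_2,R^*)$ with support in $K$. By Lemma 4.1, $S_K$ is unimodular. Every nonempty antichain is a clique of $G(P)$ and hence lies in a block. So $V(\mathcal C_1,\mathcal C_2,R^*)$ is the union of the sets $S_K$.

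List the blocks so that each meets the union of its predecessors in at most one element. Such an element is a cut vertex, so its unit vector belongs to $S_K$ for every block $K$ containing it. Repeated application of Lemma 2.3 shows that $V(\mathcal C_1,\mathcal C_2,R^*)$ is unimodular. Now (i) follows from Lemma 2.2. $\diamondsuit$

The weakly increasing submodular functions lie between the classes in (i) and (ii). Therefore (iii) also characterizes total dual integrality, and primal integrality, in the original model of Faigle and Kern. We record the two extreme choices of $R$.

**Corollary 5.1.** *The pair $(P,\emptyset)$ has the intersection property if and only if $P$ contains none of $Q_1,\dots,Q_8$. In that case, bounds on the minimal elements of $P$ may be added.*

*Proof:* The marked elements of $M_1$ and $M_2$ are not minimal. $\diamondsuit$

**Corollary 5.2.** *The following statements are equivalent.*

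(i) *$(P,E)$ has the intersection property.*

(ii) *$P$ contains none of $M_1,Q_3,Q_4$.*

(iii) *Every block of $G(P)$ is complete or bipartite.*

*Proof:* Every order in the table other than $Q_3$ and $Q_4$ contains $M_1$. So (i) and (ii) are equivalent by Theorem 5.1.

In a tailed forest without inner elements, $F$ is an antichain and $|Z|\le1$. Since $Z$ separates $L$ from $F\setminus Z$ in the incomparability graph, such a tailed forest can be a block only if $L=\emptyset$ or $F=Z$. It is then an antichain or has width at most two. Conversely, orders of these two kinds are tailed forests without inner elements. By Dilworth's theorem, they are the orders with complete or bipartite incomparability graph. Thus (iii) is statement (iv) of Theorem 5.1 for $R=E$. $\diamondsuit$

Each $Q_i$ has an element below two incomparable elements, so a rooted forest contains none of them. This gives the exact form of the theorem of Faigle and Kern.

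**Corollary 5.3.** *Let $P$ be a rooted forest. Then $(P,R)$ has the intersection property if and only if no copy of $M_1$ or $M_2$ has its marked element in $R$.* $\diamondsuit$

**Example.** The following two constructions give orders of arbitrary width that are in general not rooted forests but have the intersection property for $R=\emptyset$.

First, stack rooted forests $F_1,\dots,F_m$ so that all of $F_i$ lies below all of $F_{i+1}$, and add an element $d$ incomparable with all others. Every antichain lies in one of the rooted forests $F_i\cup d$, in which $d$ is minimal. So Lemmas 4.1, 2.3 and 2.2 apply.

Second, place a nonempty chain $L$ below a rooted forest that is not a chain, and add an unrelated chain $Z$ with two elements. The result is a tailed forest. If $Z$ is given a third element, $Q_7$ appears and the intersection property is lost. $\diamondsuit$

**Remark.** For three or more functions, the analogous property holds exactly when $P$ has width at most two. In that case the entire constraint matrix is totally unimodular. If $P$ has an antichain $H=\{1,2,3\}$, apply Lemma 3.1 to the three chains $\{12\}$, $\{13\}$ and $\{23\}$. As in Proposition 3.1, the optimum for $c=\chi_H$ is not an integer. $\diamondsuit$

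## 6. Applications to Cooperative Game Theory

Faigle and Kern deduced from their intersection theorem that certain partition games have a nonempty core. If several players may be of the same type, as in the partitioning games of Kaneko and Wooders [1982], Theorem 5.1 yields a necessary and sufficient condition.

Let $N$ be a finite set of players, and let $\tau:N\to E$ assign a type to each of them. A coalition $S\subseteq N$ is *essential* if its members have distinct types and $\tau(S)$ is an antichain. An essential coalition may choose between two tariffs $f,g:\mathcal A\to\mathbb R$, so its cost is

$$v(S)=\min\{f(\tau(S)),\,g(\tau(S))\}.$$

For arbitrary $S\subseteq N$, let $\bar v(S)$ be the least total cost of a partition of $S$ into essential coalitions. The *core* consists of all $\xi\in\mathbb R^N$ with $\xi(N)=\bar v(N)$ and $\xi(S)\le\bar v(S)$ for all $S\subseteq N$. It suffices to impose these inequalities for essential coalitions.

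**Theorem 6.1.** *If $P$ contains none of $Q_1,\dots,Q_8$, then the core is nonempty for all $N$, $\tau$ and all real-valued b-submodular $f,g$. If $P$ contains one of them, then the core is empty for some $N$, $\tau$ and some integer-valued increasing submodular $f,g$.*

*Proof:* Put $c_e=|\tau^{-1}(e)|$ and $R=\emptyset$. Both (2) and (3) are feasible; let $\mu$ be their common optimum. Partitions of $N$ into essential coalitions, with a choice of tariff for each part, give rise to exactly the integral solutions of (3). So $\bar v(N)$ is the least value of an integral solution, and $\bar v(N)\ge\mu$.

If $\bar v(N)=\mu$ and $x$ is optimal for (2), then $\xi_i=x_{\tau(i)}$ defines a core vector. Conversely, suppose that the core is nonempty. Averaging a core vector over the type-preserving permutations of $N$ gives one of the form $\xi_i=x_{\tau(i)}$. Give $x$ sufficiently negative values on $E\setminus\tau(N)$. Then $x$ is feasible for (2), and $\mu\ge c^Tx=\bar v(N)$.

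Thus the core is nonempty if and only if $\bar v(N)=\mu$. The first assertion now follows from Corollary 5.1. For the second, take $f,g,c$ from Proposition 3.1 and let $N$ have $c_e$ players of type $e$. Then $\bar v(N)$ is an integer and $\mu$ is not. $\diamondsuit$
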